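# Blind Adaptive Fusion of Many Hypotheses Near the Counting Bound for Randomly Perturbed Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center must decide among $M$ hypotheses from the $q$-level decisions of $N$ conditionally independent detectors. It knows neither the priors nor the detector statistics, and it has no training data. A count of equations and unknowns shows that identification requires $N>\log_q M$, whereas existing polynomial-time methods require about $2\log_q M$ detectors. We close this gap for arbitrary detectors whose statistics have undergone a small random perturbation. Fix $q$, the perturbation size and $\epsilon>0$, and let the priors be at least inverse polynomial in $M$. Then, with high probability, $(1+\epsilon)\log_q M$ detectors suffice to identify all parameters, up to a relabeling of the hypotheses, with polynomially many decisions and real arithmetic operations. The estimates converge at the rate $O(1/k^{1/2})$, where $k$ is the number of decisions. If quasi-polynomial time is allowed, $\log_q M+O(\sqrt{\log M})$ detectors suffice. The main tool finds a low-dimensional subspace close to all the sources in a mixture, from very few snapshots and with no incoherence assumption.

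## I. INTRODUCTION

Consider a parallel distributed detection system. At each time step a hypothesis $h\in\{1,\dots,M\}$, $M\ge2$, occurs with probability $\pi_h$, and detector $i$ sends a decision $u_i\in\{1,\dots,q\}$ to the fusion center. Time steps are independent, and the decisions are mutually independent given $h$. The law of $u_i$ under $h$ is the *response vector* $p_{hi}$, a point of the probability simplex $\Delta\subset\mathbb R^q$. The fusion rule with the least error probability is

$$u_0=\arg\max_h\ \pi_h\prod_{i=1}^N p_{hi}(u_i),\tag{1}$$

which for $M=q=2$ is the rule of Chair and Varshney [6]. A blind fusion center must learn $\theta=(\pi_h,p_{hi})$ from the joint law of the decisions,

$$P(\theta)=\sum_{h=1}^M\pi_h\,p_{h1}\otimes\cdots\otimes p_{hN}.\tag{2}$$

This law does not reveal the names of the hypotheses, so all statements below hold up to one fixed relabeling.

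For $M=q=2$, Mirjalily, Luo, Davidson and Bossé [14] counted the equations and unknowns in (2) and concluded that three detectors are necessary. They then inverted (2) explicitly for three detectors. In that case, an efficient algorithm exists as soon as the count permits one.

We ask whether this remains true for many hypotheses. Even with known priors, the count requires

$$q^N-1\ \ge\ MN(q-1).\tag{3}$$

If (3) fails, the constant rank theorem places almost every $\theta$ on a curve of parameters with the same law (2). Thus $N>\log_qM$ is necessary. For binary detectors, generic uniqueness holds almost up to the count [5], but its proof gives no algorithm. Blind $M$-ary fusion by numerical fitting of (2) was proposed in [12]. The methods known to run in polynomial time need about $2\log_qM$ detectors (see Section IV).

We work in a smoothed model, in the sense of [3, 4, 16].

**Definition.** A random network is *$\kappa$-smooth* if each $p_{hi}$, conditioned on all the other response vectors, has density at most $\kappa$ with respect to the uniform probability on $\Delta$. The priors are fixed.

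For example, take any nominal vectors $p^0_{hi}$ and put $p_{hi}=(1-\sigma)p^0_{hi}+\sigma w_{hi}$, with the $w_{hi}$ independent and uniform on $\Delta$. This network is $\sigma^{1-q}$-smooth. Its nominal hypotheses may be clustered, and its nominal detectors may be identical or useless. The network is drawn once and then stays fixed. The fusion center knows only $q$, $M$, $\kappa$ and a lower bound $\pi_*$ on the priors.

We show that, for fixed $q$, $\kappa$, $\epsilon$ and inverse polynomial $\pi_*$, blind identification takes polynomial time once $N\ge(1+\epsilon)\log_qM$. By (3), the leading constant is optimal.

Section II develops the algorithm. Section III treats networks of any size and bounds the final error probability. Section IV compares the result with earlier methods, and Section V lists open questions. Theorems 1 and 2 are proved in the appendices.

Unmarked norms are Euclidean, or operator norms for matrices. We write $\Pi_K$ for Euclidean projection onto a closed convex set $K$, and $\Pi_V^\perp=I-\Pi_V$ for a subspace $V$. Real arithmetic operations, comparisons, square roots, and uniform or Gaussian random draws have unit cost.

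## II. ADAPTIVE DECISION FUSION NEAR THE COUNTING BOUND

### A. A Subspace Recovery Result

Suppose that we observe $R$ *snapshots*

$$T_j=\sum_{h=1}^M x_{hj}a_h\in\mathbb R^D,\qquad j=1,\dots,R.\tag{4}$$

Each unknown source $a_h$ lies in one of $L$ known subspaces $U_1,\dots,U_L$ of dimension at most $B$. Subspace methods such as MUSIC [15] use $R\ge M$ snapshots to find the span of the sources. We show that far fewer snapshots suffice if a somewhat larger subspace is acceptable.

Given $\kappa\ge1$, $A>2$ and $0<\delta<1$, put

$$\lambda=\sqrt{8\log(8LD^3)},\qquad G=4A^2\kappa\lambda\sqrt B\,M,$$

$$d_0=7A\lambda\sqrt B\,G,\qquad m=1+\lceil\log_2(1/\delta)\rceil .$$

**Subspace Method**

*Initial Step:* Set $V=\{0\}$.

*Iterations,* for $j=1,\dots,R$:

a) Form a list $\mathcal D$ consisting of an orthonormal basis of each of $\Pi_V^\perp U_1,\dots,\Pi_V^\perp U_L$.

b) For each $s\in\{2^{-l}/G:0\le l<m\}$, independently draw a standard Gaussian $\xi\in\mathbb R^D$ and thresholds $\nu_d$, $d\in\mathcal D$, uniform on $[\lambda s,2\lambda s]$. Put

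$$Y=\Pi_V^\perp(T_j+s\xi),\qquad K=\{y\in V^\perp:|\langle d,y\rangle|\le\nu_d\text{ for all }d\in\mathcal D\}.$$

Let $W_s$ be the span of those $d$ whose constraint is tight at $\Pi_KY$.

c) Add to $V$ every $W_s$ of dimension at most $d_0$.

**THEOREM 1** *The output $V$ has the following properties.*

*(i) For any inputs, $\dim V\le Rmd_0=28RmA^3\kappa\lambda^2BM$.*

*(ii) Suppose that (4) holds with fixed sources $a_h\in U_1\cup\dots\cup U_L$ satisfying $\sum_h\|a_h\|\le1$. Suppose also that each $x_{hj}$ lies in $[-1,1]$ and has conditional density at most $\kappa$ given the other coefficients. Then*

$$\Pr\Big(\sum_h\operatorname{dist}(a_h,V)>\delta\Big)\le\frac{(2/A)^R}{\delta}.$$

*(iii) If each of $R$ fixed inputs is changed by at most $\eta$ in norm, the law of $V$ changes by at most $2RG\eta/\delta$ in total variation.*

Nothing is assumed about the angles between the sources or between the subspaces. The coefficients may have arbitrary unknown means.

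The proof, in Appendix A, uses the derivative of $\Pi_K$ twice. As $x_{hj}$ increases, the correlation of source $h$ with $\Pi_KY$ grows at a rate equal to the squared distance of that source from $V+W_s$. The correlation is confined to a short interval, so this distance is usually small. The same derivative determines $\dim W_s$, and the added Gaussian noise keeps that dimension small.

### B. An Adaptive Decision Fusion Algorithm

Theorem 1 does not separate the sources from one another. To separate them, we delete one hypothesis at a time.

For a set $I$ of detectors, write $p_h^I=\bigotimes_{l\in I}p_{hl}$, and put $t_h=p_{h1}(1)$. Let $e(u_I)$ be the standard basis vector indexed by the decisions in $I$. For distinct detectors $1,j\notin I$ and $z\in[0,1]$,

$$E\big[(\mathbf 1\{u_1=1\}-z)\,\mathbf 1\{u_j=1\}\,e(u_I)\big]=\sum_h p_{hj}(1)\;\pi_h(t_h-z)\,p_h^I.\tag{5}$$

Each *probe* detector $j$ therefore supplies one snapshot of the form (4). When $z=t_h$, hypothesis $h$ disappears from every snapshot. The subspace $V$ then nearly contains the other vectors $p_g^I$, but it is computed without any information about $p_h^I$. Projecting out $V$ should thus leave hypothesis $h$ alone. Since $z$ is a single number, we can search for it on a fine grid.

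Define

$$C_0=q(1+2^qq!),\qquad \Gamma=\frac{(C_0\kappa)^N}{\pi_*},\qquad S=N-\log_qM,\tag{6}$$

and choose

$$\delta=\Gamma^{-60},\quad k_0=\lceil\delta^{-9}\rceil,\quad A=q^{S/10},\quad R=\Big\lceil\frac{4\log(1/\delta)}{\log(A/2)}\Big\rceil,$$

$$n=N-R-2,\qquad D=q^n,\qquad r=\lfloor cS^2/N\rfloor,$$

where $c=c(q)>0$ is a small constant.

Take a $\delta^{5/r}$-net of $\Delta$. For each $n$-tuple $y$ of net points, let $U_y$ be the span of the product vectors that differ from $y_1\otimes\cdots\otimes y_n$ in at most $r$ factors. The Subspace Method is run with these subspaces and with $q\kappa$ in place of $\kappa$.

Let $\hat P_k$ be the empirical law of the first $k$ decision vectors. Let $\Theta$ be the set of valid parameters, which is a product of simplices. Let $J(\theta)$ be the derivative of (2) along directions in which $\dot\pi$ is arbitrary and the entries of each $\dot p_{hi}$ sum to zero.

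**Adaptive Fusion Algorithm**

*Initial Step,* performed once on $\hat P_{k_0}$:

a) For each $i\ge2$, split the detectors other than $1$ and $i$ into $R$ probes and a set $I$ of size $n$. For each multiple $z$ of $\delta^2$ in $[0,1]$, run the Subspace Method on the empirical versions of (5), obtaining $V$.

b) For each such run, arrange the empirical law of $(u_I,(u_1,u_i))$ as a $D\times q^2$ matrix. Multiply it on the left by $\Pi_V^\perp$ to obtain $Z$, and put $\hat v=Z\mathbf 1$. If $\|\hat v\|\ge\Gamma^{-10}$, record the two marginals of the $q\times q$ array $Z^T\hat v/\|\hat v\|^2$, each projected onto $\Delta$. Call this record $(\hat p_1,\hat p_i)$.

c) Group together the records whose values of $\hat p_1(1)$ differ by less than $\Gamma^{-4}$. From each group take one estimate for each detector.

d) Fit the priors in (2) by linear least squares and project them onto their simplex. Call the resulting parameter $\hat\theta_{k_0}$. Put $J_0=J(\hat\theta_{k_0})$ and $\mathcal C=\{\theta'\in\Theta:\|\theta'-\hat\theta_{k_0}\|_\infty\le\Gamma^{-21}\}$.

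*Iterations,* for $k>k_0$: Update $\hat P_k$ by time-averaging and set

$$\hat\theta_k=\Pi_{\mathcal C}\Big[\hat\theta_{k-1}+J_0^+\big(\hat P_k-P(\hat\theta_{k-1})\big)\Big],\tag{7}$$

where $J_0^+$ is the pseudoinverse. Use $\hat\theta_k$ in (1).

**THEOREM 2** *For each $q\ge2$ there is a constant $C$ with the following property. Suppose that the network is $\kappa$-smooth, that all priors are at least $\pi_*>0$, and that*

$$N\ \ge\ \log_qM+C\sqrt{\log\Gamma}.\tag{8}$$

*Then the Initial Step can be implemented in $\Gamma^{C(N/S)^2}$ operations, and each iteration in $\Gamma^C$ operations. There is an event $\mathcal E$ of probability at least $1-1/\Gamma$ on which, after a fixed relabeling, $\hat\theta_k\to\theta$ almost surely. Moreover,*

$$E\big[\|\hat\theta_k-\theta\|^2\,\mathbf 1_{\mathcal E}\big]\le k_0/k,\qquad k\ge k_0 .\tag{9}$$

Probabilities refer jointly to the network, the decisions and the algorithm's random draws. The proof is in Appendix B.

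For fixed $q$ and $\epsilon$, $\pi_*=M^{-O(1)}$ and large $M$, substitution in (6) and (8) gives the following cases. In the last row, $c'>0$ is a sufficiently small constant depending on $q$ and $\epsilon$.

| Smoothness $\kappa$ | Detectors $N$ | Decisions $k_0$ | Operations |
|---|---|---|---|
| fixed | $\lceil(1+\epsilon)\log_qM\rceil$ | $M^{O(1)}$ | $M^{O(1)}$ |
| fixed | $\log_qM+O(\sqrt{\log M})$ | $M^{O(1)}$ | $M^{O(\log M)}$ |
| at most $M^{c'}$ | $\lceil(1+\epsilon)\log_qM\rceil$ | $M^{O(\log M)}$ | $M^{O(\log M)}$ |

## III. LARGER NETWORKS AND THE FINAL ERROR PROBABILITY

For a larger network we adapt the reference-detector device of [14]. Run the algorithm on a reference set $I_0$ of $N_0=\lceil(1+\epsilon)\log_qM\rceil$ detectors. Let $\Phi$ be the matrix with columns $\pi_hp_h^{I_0}$.

For $i\notin I_0$, the law of $(u_{I_0},u_i)$ is the matrix $F_i=\Phi X_i$, where $X_i$ has rows $p_{hi}$. We estimate $X_i$ by $\hat\Phi^+\hat F_i$ and project each row onto $\Delta$. Here $\hat\Phi$ is built from the current estimates and $\hat F_i$ is the empirical law.

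Let $P_e^*$ be the error probability of (1). Let $P_{e,k}$ be the error probability of the estimated rule after $k$ decisions.

**THEOREM 3** *Fix $q$ and $\kappa$. Let the network be $\kappa$-smooth, and let $M$ be sufficiently large in terms of the fixed constants.*

*(a) Fix $0<\epsilon\le1$ and $b\ge1$. Suppose that all priors are at least $M^{-b}$ and that $N\ge(1+\epsilon)\log_qM$. Then the method uses $M^C$ operations initially and $NM^C$ per decision, where $C=C(q,\kappa,\epsilon,b)$. There is an event $\mathcal E$ of probability at least $1-1/M$ such that, for $k\ge M^C$,*

$$E\big[\|\hat\theta_k-\theta\|^2\mathbf 1_{\mathcal E}\big]\le\frac{NM^C}{k},\qquad E[P_{e,k}-P_e^*]\le\frac{NM^C}{\sqrt k}+\frac1M .$$

*(b) Suppose that the hypotheses are equiprobable. Then, for every $N$, there is a blind fusion center that uses $\mathrm{poly}(M,N)$ decisions and operations and has expected excess error at most $M^{-c_1}$, where $c_1=c_1(q,\kappa)>0$.*

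*Proof.* (a) For the reference set, $M\le\Gamma\le M^{O(1)}$, $N_0/S=O(1)$, and (8) holds. Let $e_k$ be the parameter error on this set.

On $\mathcal E$, Step 5 of Appendix B gives $\sigma_{\min}(\Phi)\ge\Gamma^{-19}$, and Step 6 gives $e_k\le2\Gamma^{-20}$. Hence $\|\hat\Phi-\Phi\|\le\sqrt{N_0+1}\,e_k\le\Gamma^{-19}/2$, and

$$\|\hat\Phi^+\hat F_i-X_i\|_F\le2\Gamma^{19}\Big(\|\hat F_i-F_i\|_F+\sqrt{M(N_0+1)}\;e_k\Big).$$

The first bound follows from (9) and $E\|\hat F_i-F_i\|_F^2\le1/k$.

The excess error of a plug-in rule is at most the $\ell_1$ distance between the true and estimated laws of $(h,u)$. Replacing one factor at a time bounds this distance by $\|\hat\theta_k-\theta\|_1\le\sqrt{M(Nq+1)}\,\|\hat\theta_k-\theta\|$. This gives the second bound after enlarging $C$.

(b) Put $t=\kappa q^2$. If $q^N\ge M^{1+1/t}$, apply (a).

Otherwise, note that the $t$th moment of a coordinate of a uniform point of $\Delta$ is at most $1/(t+1)$. Successive conditioning gives $E\prod_ip_{hi}(u_i)^t\le(\kappa/(t+1))^N\le q^{-2N}$ for each fixed $u$. Bounding a maximum by an $\ell_t$ norm and applying Jensen's inequality, we get

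$$E[1-P_e^*]=\frac1M\sum_uE\max_h\prod_ip_{hi}(u_i)\le M^{1/t-1}q^{N(1-2/t)}\le M^{-2/t^2}.$$

In this case every rule has the stated excess error. ∎

Thus, for large smooth networks with equiprobable hypotheses, either the blind center nearly matches the informed one in polynomial time, or the informed center is itself almost always wrong.

## IV. COMPARISON WITH EXISTING METHODS

Inverting (2) means decomposing a tensor with $q^N$ entries into $M$ terms of rank one. To our knowledge, earlier polynomial-time guarantees stop at $M=O(q^{N/2})$.

Allman, Matias and Rhodes [1] proved generic identifiability for $N\ge2\lceil\log_qM\rceil+1$ by merging the detectors into three groups. Simultaneous diagonalization [11] applies in that range. Bhaskara et al. [4] gave a smoothed analysis of this approach for tensors of fixed order; see also [2]. These are the closest earlier algorithmic results.

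Kothari, Moitra and Wein [10] reach rank $(1-\epsilon)(n_2+n_3)$ for generic $n_1\times n_2\times n_3$ tensors with $n_1\le n_2\le n_3$, $n_1$ large and $n_3/n_2$ bounded. In the present setting this saves at most a bounded number of detectors. The method of [9] treats worst-case separated binary detectors, but it uses $2M-1$ of them and time exponential in $M$.

For fixed order and growing dimension, the square root of the number of entries is approached for random third-order tensors [13]. There is evidence that it is the limit of polynomial time for random tensors in that regime [19]; see [20] for recent work above this threshold. Theorem 2 reaches $M=q^{(1-\epsilon)N}$ for smoothed components when $q$ is fixed and the order grows. There is no conflict. In our regime one component has only $O(\log M)$ parameters, so polynomially many subspaces $U_y$ approximate all possible components.

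Theorem 1 is related to average-case multichannel sparse recovery [8], which imposes conditions on the dictionary. It is also related to [7], which allows an arbitrary dictionary but takes the support to be random.

Several of our tools are known. The vector $\Pi_KY$ is a weighted lasso residual. The link between its derivative and its active span, combined with Stein's identity [17], is the degrees-of-freedom formula of [18]. Lemma 2 below is a standard leave-one-out estimate of the kind used in [2, 4]. Canceling one component with a linear combination of slices is the principle behind [11]. The new steps are the distance bound (10), its iteration over snapshots, and its use on data from which one hypothesis has been deleted.

## V. CONCLUDING REMARKS

For smooth networks with fixed $q$ and $\kappa$, the count of equations and unknowns gives, to first order, the number of detectors needed for blind identification in polynomial time. The exponents in our bounds are very large, and we do not propose the algorithm for practical use in its present form. Three questions remain.

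1) *Smaller perturbations.* The exponent of the running time grows with $\log\kappa$. We do not know whether polynomial dependence on $\kappa$ is possible. We also prove nothing for networks that are merely generic.

2) *The second-order term.* The count (3) forces about $\log_q\log_qM$ detectors beyond $\log_qM$, whereas we use $O(\sqrt{\log M})$.

3) *The number of decisions.* We have not determined the smallest exponent of $M$ that suffices near the counting bound.

## APPENDIX A: PROOF OF THEOREM 1

Part (i) follows from step c).

For (iii), the inputs enter only through the vectors $T_j+s\xi$. Shifting the mean of such a vector by at most $\eta$ changes its law by at most $\eta/(2s)$ in total variation. The sum of $1/(2s)$ over the $m$ levels is at most $2^{m-1}G\le2G/\delta$. Summing over $j$ proves (iii).

For (ii), fix an iteration $j$ and condition on the coefficients and random draws of the earlier iterations. The density bound for each $x_{hj}$, given the other coefficients of iteration $j$, still holds. Put

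$$b_h=\Pi_V^\perp a_h,\qquad \rho=\sum_h\|b_h\|,\qquad T=\sum_hx_{hj}b_h .$$

Each $b_h$ is a combination of elements of $\mathcal D$ whose coefficients have $\ell_1$ norm at most $\sqrt B\|b_h\|$. Hence $T$ is such a combination with $\ell_1$ norm at most $\sqrt B\rho$.

**LEMMA 1** *For each level $s$,*

$$E\operatorname{dist}(b_h,W_s)^2\le4\kappa\lambda s\sqrt B\,\|b_h\|,\tag{10}$$

$$E\dim W_s\le\frac{3\lambda\sqrt B\,\rho}{s}+1.\tag{11}$$

*Proof.* Fix the thresholds and work in $V^\perp$, where the projection of $\xi$ is again standard Gaussian. We keep the name $\xi$ for it.

Let $F$ be a face of the polyhedron $K$. The points that project into the relative interior of $F$ form a convex set, namely that relative interior plus the normal cone of $F$. On this set $\Pi_K$ agrees with projection onto the affine hull of $F$. The direction space of that hull is the orthogonal complement of the tight vectors $d$.

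Finitely many such convex sets cover the space, and their boundaries have measure zero. Therefore

$$\nabla\Pi_K(Y)=I-\Pi_{W_s}\quad\text{for almost every }Y.\tag{12}$$

To prove (10), we may assume $b_h\ne0$. Write $Y=Y_0+x_{hj}b_h$, and condition on $\xi$ and the other coefficients. The function

$$g(x)=\langle b_h,\Pi_K(Y_0+xb_h)\rangle$$

is Lipschitz. Since $\Pi_K$ takes values in $K$, we have $|g|\le2\lambda s\sqrt B\|b_h\|$.

By (12) and Fubini's theorem, almost surely $g'(x)=\operatorname{dist}(b_h,W_s)^2$ for almost every $x$, with $W_s$ evaluated at $Y_0+xb_h$. The conditional expectation of this nonnegative quantity is at most $\kappa\int g'\le4\kappa\lambda s\sqrt B\|b_h\|$. This proves (10).

To prove (11), condition on $T$ and put $y^*=\Pi_KY$ and $f=Y-y^*$. By (12), the divergence of $f$ as a function of $Y$ is $\dim W_s$. Gaussian integration by parts for Lipschitz maps gives

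$$s\,E\dim W_s=E\langle\xi,f\rangle.\tag{13}$$

The vector $f$ lies in the normal cone of $K$ at $y^*$. Thus

$$f=\sum_{d\text{ tight}}\alpha_d\operatorname{sgn}(\langle d,y^*\rangle)\,d,\qquad \alpha_d\ge0 .$$

With $\alpha=\sum_d\alpha_d$, we have $\langle y^*,f\rangle\ge\lambda s\alpha$.

Let $\mathcal G$ be the event that $|\langle d,\xi\rangle|\le\lambda/2$ for all $d\in\mathcal D$. On $\mathcal G$ we have $\langle\xi,f\rangle\le\lambda\alpha/2$. The identity $T-f=y^*-s\xi$ then gives

$$0\le\langle y^*-s\xi,\;T-f\rangle\le\tfrac52\lambda s\sqrt B\rho-\tfrac12\lambda s\alpha .$$

So $\alpha\le5\sqrt B\rho$, and $\langle\xi,f\rangle\le\frac52\lambda\sqrt B\rho$ on $\mathcal G$.

The list $\mathcal D$ has at most $LD$ elements, so $\Pr(\mathcal G^c)\le2LDe^{-\lambda^2/8}=1/(4D^2)$. Also $\|f\|\le\|Y\|\le\rho+s\|\xi\|$, because $0\in K$. By the Cauchy–Schwarz inequality,

$$E[\langle\xi,f\rangle\mathbf 1_{\mathcal G^c}]\le\frac{\rho\sqrt D+2sD}{2D}\le\frac\rho2+s.$$

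Substituting both bounds in (13) proves (11). ∎

Suppose now that $\rho>\delta$. Since $\rho\le1$, one of the levels satisfies $\rho/(2G)<s\le\rho/G$. For this level, (10) and the Cauchy–Schwarz inequality give

$$E\sum_h\operatorname{dist}(b_h,W_s)\le\big(4\kappa\lambda s\sqrt B\,M\rho\big)^{1/2}\le\rho/A .$$

By (11), $E\dim W_s\le7\lambda\sqrt BG=d_0/A$. Hence $W_s$ is discarded with probability at most $1/A$.

Let $\rho_j$ be the value of $\sum_h\operatorname{dist}(a_h,V)$ after iteration $j$. This sequence never increases. The last two bounds show that the conditional mean of $\rho_j$ is at most $2\rho_{j-1}/A$ whenever $\rho_{j-1}>\delta$. Consequently

$$E[\rho_j\mathbf 1\{\rho_j>\delta\}]\le\frac2A\,E[\rho_{j-1}\mathbf 1\{\rho_{j-1}>\delta\}].$$

Iterating and applying Markov's inequality proves (ii). ∎

*Implementation.* The projection need not be computed exactly. If the constraint for $d$ is not tight at $y^*$, then $y^*$ equals the projection with that constraint removed, which does not depend on $\nu_d$. So the slack of $d$ lies in $(0,2\omega]$ with probability at most $2\omega/(\lambda s)$.

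Except with probability $2\omega LD/(\lambda s)$, any point within $\omega$ of $y^*$ therefore reveals the tight constraints: they are those with computed slack at most $\omega$. The objective is strongly convex, $\|y^*\|\le\|Y\|$, and $K$ contains the ball of radius $\lambda s$ about the origin. The ellipsoid method thus finds such a point in time polynomial in $L$, $D$ and $\log((2+\|Y\|)/(s\omega))$.

## APPENDIX B: PROOF OF THEOREM 2

Since $\pi_*\le1/M$, we have $\Gamma\ge M(C_0\kappa)^N$. Also $S\le N\le\log\Gamma\le S^2/C^2$. Thus $S$ and $N$ are as large as we wish when $C$ is large, and we use this to absorb lower-order factors into powers of $\Gamma$. Implied constants depend only on $q$. Write $P=P(\theta)$.

**LEMMA 2** *Fix $h$ and $I$. Let $V$ be a proper subspace of $\bigotimes_{l\in I}\mathbb R^q$ that depends only on response vectors other than $(p_{hl})_{l\in I}$ and on independent random draws. Then*

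$$\Pr\big(\operatorname{dist}(p_h^I,V)\le\Gamma^{-8}\big)\le\Gamma^{-3}/M .$$

*Proof.* Let $w\in\mathbb R^q$ be a unit vector and let $p$ be uniform on $\Delta$. Uniform measure on $\Delta$ is normalized cone volume in $\operatorname{conv}(0,\Delta)$, a body of volume $1/q!$ inside the unit ball. The cone over $\{p:|\langle w,p\rangle|\le t\}$ lies in a slab of width $2t$. Hence $\Pr(|\langle w,p\rangle|\le t)\le2^qq!\,t$. If instead $p$ has density at most $\kappa$, integration gives

$$E|\langle w,p\rangle|^{-1/2}\le\kappa(1+2^qq!).$$

Let $F$ be a nonzero tensor, viewed as a matrix whose $q$ rows are indexed by its first factor. Let $w$ be its top left singular vector. Then $\|F^Tp\|\ge|\langle w,p\rangle|\,\|F\|_F/\sqrt q$, so

$$E\|F^Tp\|^{-1/2}\le C_0\kappa\|F\|_F^{-1/2}.$$

Choose a unit tensor $F\perp V$ and contract its factors with the $p_{hl}$ one at a time, conditioning on the earlier ones. This gives $E|\langle F,p_h^I\rangle|^{-1/2}\le(C_0\kappa)^N\le\Gamma/M$. Markov's inequality finishes the proof. ∎

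**Step 1: The subspaces and the dimension of $V$.** By (8), $r\ge1$. Each $U_y$ has dimension

$$B=\sum_{l\le r}\binom nl(q-1)^l\le(eqN/r)^r .$$

The inequality $\log x\le2\sqrt x$ gives $\log B\le2\sqrt{eqc}\,S$. Choose $c$ so that $B\le q^{S/10}$. The number of subspaces is

$$L\le\big(O(\delta^{-5/r})\big)^{qN}=\Gamma^{O(N/r)}=\Gamma^{O((N/S)^2)} .$$

Let $y_l$ be a net point nearest to $p_{hl}$, and expand $p_h^I=\bigotimes_l\big(y_l+(p_{hl}-y_l)\big)$. The terms with at most $r$ differences lie in $U_y$. Each other term has norm at most $\delta^5$. Thus

$$\operatorname{dist}(p_h^I,U_y)\le2^N\delta^5\le\delta^4.\tag{14}$$

Condition (8) gives $R\le S/10$, so $D\ge Mq^{0.9S-2}$. It also gives $\kappa\le e^{S/C^2}$ and $Rm\lambda^2=O(S^7)$. By Theorem 1(i), for all inputs,

$$\dim V\le Rmd_0\le O(S^7)\,e^{S/C^2}q^{0.4S}M<D.\tag{15}$$

In particular, $RG\le D\le\Gamma$.

**Step 2: Two preliminary events.** We have $E\|\hat P_{k_0}-P\|_1\le\sqrt{q^N/k_0}$. Also, each $p_{hi}(1)$ has conditional density at most $q\kappa$ on $[0,1]$. Hence each of the following fails with probability at most $\Gamma^{-2}$:

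$$\|\hat P_{k_0}-P\|_1\le\delta^4,\tag{16}$$

$$|t_g-t_h|\ge2\Gamma^{-4}\quad\text{for all }g\ne h.\tag{17}$$

**Step 3: Every record is accurate.** Fix a run $(i,z)$, and condition on the response vectors of detector $1$ and of the detectors in $I$. Let $a_g$ be $\pi_g(t_g-z)$ times the orthogonal projection of $p_g^I$ onto its subspace in (14). Then $\sum_g\|a_g\|\le1$.

Theorem 1(ii) applies to the ideal snapshots $\sum_gp_{gj}(1)a_g$, with failure probability at most $\delta^3$. Under (16), the actual snapshots are within $2\delta^4$ of the ideal ones. We apply Theorem 1(iii) with the network and the data held fixed, and then use (14). The probability that (16) holds and

$$\sum_g\pi_g|t_g-z|\operatorname{dist}(p_g^I,V)\le2\delta\tag{18}$$

fails is at most $\delta^3+4RG\delta^3\le5\Gamma\delta^3$. There are at most $2N\delta^{-2}$ runs. So (18) holds in all of them, outside a further event of probability at most $\Gamma^{-2}$.

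Assume (16)–(18). In a given run, let $h$ minimize $|t_h-z|$. By (17), $|t_g-z|\ge\Gamma^{-4}$ for every $g\ne h$. Therefore

$$Z=v\mu^T+Z',\qquad v=\pi_h\Pi_V^\perp p_h^I,\qquad \mu=p_{h1}\otimes p_{hi},\qquad\|Z'\|_F\le3\delta\Gamma^4 .$$

Since $\mu^T\mathbf 1=1$, it follows that

$$\|\hat v-v\|\le3q\delta\Gamma^4,\qquad\|Z-\hat v\mu^T\|_F\le3(q+1)\delta\Gamma^4.\tag{19}$$

If the run produces a record, then $Z^T\hat v/\|\hat v\|^2$ is within $3(q+1)\delta\Gamma^{14}$ of $\mu$. The two recorded vectors are then within $\delta\Gamma^{15}$ of $p_{h1}$ and $p_{hi}$.

**Step 4: Every hypothesis is recorded.** Fix $h$ and $i\ge2$, and let $z_h$ be a grid point nearest to $t_h$. Let $\tilde V$ be the output of the Subspace Method on the inputs

$$\tilde T_j=\sum_{g\ne h}p_{gj}(1)\,\pi_g(t_g-z_h)\,p_g^I .$$

These inputs do not involve $(p_{hl})_{l\in I}$, and $\tilde V$ is proper by (15). So Lemma 2 applies to $\tilde V$.

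Under (16), the actual inputs of the run $(i,z_h)$ are within $2\delta^2$ of the $\tilde T_j$. By Theorem 1(iii), the actual output $V$ satisfies

$$\Pr\big(\text{(16) holds and }\operatorname{dist}(p_h^I,V)\le\Gamma^{-8}\big)\le\Gamma^{-3}/M+4\Gamma\delta .$$

The sum of these bounds over all $h$ and $i$ is at most $\Gamma^{-2}$.

Outside the exceptional events, $h$ is the minimizer in Step 3 for the run $(i,z_h)$, and $\|v\|\ge\Gamma^{-9}$. By (19), this run produces a record. Together with Step 3 and (17), this shows that step c) of the Initial Step forms exactly $M$ groups. It estimates every response vector to within $\delta\Gamma^{15}$.

**Step 5: The Jacobian is well conditioned.** For each $h$ and $i$, let $I'$ consist of all detectors except $i$. Let $V_{hi}$ be spanned by the product vectors that differ in at most one factor from some $p_g^{I'}$ with $g\ne h$. Its dimension is at most $MNq<q^{N-1}$.

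By Lemma 2, except with probability $\Gamma^{-2}$, there are tensors $F_{hi}\perp V_{hi}$, for all $h$ and $i$, with

$$\langle F_{hi},p_h^{I'}\rangle=1,\qquad\|F_{hi}\|\le\Gamma^8 .$$

Let $w=J(\theta)\dot\theta$. Contracting $w$ with $F_{hi}$ removes all terms with $g\ne h$ and leaves

$$\beta p_{hi}+\pi_h\dot p_{hi},\qquad\text{where}\quad|\beta-\dot\pi_h|\le\Gamma^8\sum_{l\ne i}\pi_h\|\dot p_{hl}\| .$$

This vector has norm at most $\Gamma^8\|w\|$, and its entries sum to $\beta$. Hence

$$|\beta|\le\sqrt q\,\Gamma^8\|w\|,\qquad\pi_h\|\dot p_{hi}\|\le2\sqrt q\,\Gamma^8\|w\| .$$

These bounds hold for every $i$, so $|\dot\pi_h|\le3N\sqrt q\,\Gamma^{16}\|w\|$. Summing over all coordinates gives

$$\sigma_{\min}(J(\theta))\ge\Gamma^{-18}.\tag{20}$$

Setting $\dot p=0$ shows that the matrix with columns $\bigotimes_ip_{hi}$ obeys the same bound.

**Step 6: Convergence.** The estimate of that matrix used in step d) has error at most $\sqrt MN\delta\Gamma^{15}\le\delta\Gamma^{16}$. By (16) and (20), the fitted priors have error at most $\delta\Gamma^{35}\le\Gamma^{-21}$. Thus $\theta\in\mathcal C$ after relabeling.

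The convex set $\mathcal C$ lies within Euclidean distance $\Gamma^{-20}$ of $\hat\theta_{k_0}$. Each term of (2) is multilinear in $N+1$ blocks of norm at most one, so $J$ is $(N+1)$-Lipschitz on $\Theta$. Hence $\|J-J_0\|\le\Gamma^{-19}$ on $\mathcal C$. By (20), $J_0$ is injective and $\|J_0^+\|\le2\Gamma^{18}$.

Put $e_k=\|\hat\theta_k-\theta\|$. The projection in (7) is nonexpansive and fixes $\theta$, so

$$\begin{aligned}e_k&\le\|J_0^+\|\Big(\big\|J_0(\hat\theta_{k-1}-\theta)-P(\hat\theta_{k-1})+P\big\|+\|\hat P_k-P\|\Big)\\&\le\tfrac12e_{k-1}+2\Gamma^{18}\|\hat P_k-P\|.\end{aligned}$$

By the strong law of large numbers, $e_k\to0$ almost surely outside the exceptional events.

Let $\mathcal E$ be the event that none of the exceptional events in Steps 2–5, or in Step 7 below, occurs. Put $\varepsilon_k=(E[e_k^2\mathbf 1_{\mathcal E}])^{1/2}$. Since $E\|\hat P_k-P\|^2\le1/k$, Minkowski's inequality gives

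$$\varepsilon_k\le\varepsilon_{k-1}/2+2\Gamma^{18}/\sqrt k .$$

As $\varepsilon_{k_0}\le1$ and $\sqrt{k_0}\ge8\Gamma^{18}$, induction gives $\varepsilon_k\le\sqrt{k_0/k}$. This is (9).

**Step 7: Cost.** The Initial Step computes $\Gamma^{O(1)}$ projections onto polyhedra, each with at most $2LD$ constraints. Implement them as in Appendix A, with $\omega$ a sufficiently small fixed power of $1/(L\Gamma)$. Stop if any Gaussian draw has norm greater than $\Gamma$. Except with probability $\Gamma^{-2}$, no stop occurs and every set of tight constraints is found correctly.

The remaining work is linear algebra and sorting. The total cost is $(L\Gamma)^{O(1)}=\Gamma^{O((N/S)^2)}$. Each iteration of (7) costs $\Gamma^{O(1)}$, because $\Pi_{\mathcal C}$ splits into projections onto simplices with box constraints, which can be computed by sorting.

There are six exceptional events, each of probability at most $\Gamma^{-2}$. Hence $\Pr(\mathcal E)\ge1-1/\Gamma$. ∎
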